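# MASVRG: Multilevel Accelerated Proximal SVRG

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASVRG minimizes an average of $n$ convex $L$-smooth functions plus a $\mu$-strongly convex regularizer with $\mathcal O((n+\sqrt{nL/\mu})\log(1/\varepsilon))$ component gradients. We show that, up to a factor $n^{o(1)}$, the product $nL$ can be replaced by $H=\sup_{\lambda>0}\lambda N(\lambda)^2$. Here $N(\lambda)\le n$ is the sum of the leverage scores of the components at regularization level $\lambda$. The constant $H$ is at most $nL$, and it can be smaller by a factor of order $n$. Our method, multilevel ASVRG (MASVRG), needs neither quadratic structure nor Hessian regularity, and its complexity does not depend on the dimension. We also treat non-strongly convex objectives. In the ill-conditioned strongly convex case, we prove a lower bound that matches up to $n^{o(1)}$ for every profile of leverage scores.

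## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where the $f_i$ are convex and differentiable, and $g$ is closed and convex with an available proximal operator. SVRG (Johnson and Zhang, 2013) and Prox-SVRG (Xiao and Zhang, 2014) converge linearly for strongly convex (SC) objectives by correcting each sampled gradient at a snapshot point. Catalyst (Lin et al., 2015), Katyusha (Allen-Zhu, 2018) and ASVRG (Shang et al., 2018) add momentum. If $f_i$ is $L_i$-smooth and $g$ is $\mu$-SC, the main result of Shang et al. (2018), with their best sampling distribution, is the oracle complexity
$$\mathcal O\big((n+\sqrt{nL_{\rm avg}/\mu})\log(1/\varepsilon)\big),\qquad L_{\rm avg}=\tfrac1n\textstyle\sum_iL_i.\tag{2}$$
Hannah et al. (2018) and Song et al. (2020) later sharpened the logarithmic factors, and Jin et al. (2022) replaced $\sqrt{L_{\rm avg}}$ by the mean of the $\sqrt{L_i}$.

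The term $\sqrt{nL/\mu}$ is optimal in the worst case (Woodworth and Srebro, 2016). However, the hard instances have components that are curved in $\Omega(n)$ orthogonal subspaces, and faster methods are known for least squares. Jain et al. (2018) replace $n$ under the square root by a statistical condition number. Agarwal et al. (2020) replace it by $d$ through leverage score sampling, and they also treat linear models whose losses have curvature bounded above and below. These two papers are the closest to ours.

Related results for general components need further structure. Wang and Zhang (2017), Dragomir et al. (2021) and Dereziński (2022) control how the curvature varies from point to point. Khaled and Jin (2023) and Lin et al. (2023) assume that the Hessians are $\delta$-similar in mean square, and obtain $\widetilde{\mathcal O}(n+n^{3/4}\sqrt{\delta/\mu})$ communications.

**Our Contributions.** We define leverage scores for arbitrary convex components through their Bregman divergences. The scores determine one constant $H\le nL_{\rm avg}$, and our results are stated in terms of it. Throughout, $\chi(n)=\exp(\mathcal O(\sqrt{\log n\log\log n}))=n^{o(1)}$.

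- For SC problems, MASVRG needs $\mathcal O((n+\chi(n)\sqrt{H/\mu})\log(n/\varepsilon))$ component gradients (Theorem 4). Theorem 5 gives the non-SC counterpart.
- The gain over (2) and its later refinements can be as large as $n^{1/2-o(1)}$. For example, if each $f_i$ is at most $\rho$ times as curved as $f$, then $nL_{\rm avg}$ becomes $\rho L_{\rm avg}$ (Corollary 6).
- For every profile of scores, the term $\sqrt{H/\mu}\log(1/\varepsilon)$ is necessary in the ill-conditioned regime (Theorem 8).
- The main tool is a dimension-free bound on the SVRG estimator in the dual norm of an arbitrary convex set (Lemma 1).

The method must be given upper bounds on the scores, just as ASVRG must be given the $L_i$. We do not remove the factor $\chi(n)$, so the earlier methods remain better when $H$ is close to its worst-case value.

**Table 1.** Orders of the oracle complexities, with $C_1=\|x^0-x^\star\|$, $C_2=F(x^0)-F(x^\star)$ and $L_{\max}=\max_iL_i$. One can always take $\sqrt H\le\sum_i\sqrt{L_i/n}\le\sqrt{nL_{\rm avg}}$.

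| | $\mu$-SC, logarithms omitted | non-SC |
|---|---|---|
| Katyusha, ASVRG | $n+\sqrt{nL_{\rm avg}/\mu}$ | $n\log\frac{C_2}{\varepsilon}+C_1\sqrt{nL_{\rm avg}/\varepsilon}$ |
| Song et al. (2020) | $n+\sqrt{nL_{\max}/\mu}$ | $n\log\log n+C_1\sqrt{nL_{\max}/\varepsilon}$ |
| Jin et al. (2022) | $n+\sum_i\sqrt{L_i/(n\mu)}$ | – |
| **MASVRG** | $n+\chi(n)\sqrt{H/\mu}$ | $n\sqrt{\log n}+\chi(n)C_1\sqrt{H/\varepsilon}$ |

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $D_q(x,y)=q(x)-q(y)-\langle\nabla q(y),x-y\rangle$. We assume that $n\ge4$, that $F$ has a minimizer $x^\star$, and that $x^0\in\operatorname{dom}g$.

Let $X\supseteq\operatorname{dom}g$ be a closed convex set onto which we can project; $X=\mathbb R^d$ is allowed. Passing to its affine hull, we may assume that $X$ has an interior point. An oracle call evaluates one $\nabla f_i$ at one point of $X$.

**Assumption 1.** Each $f_i$ is convex and continuously differentiable on $X$. For every $\lambda>0$ we are given *scores* $\tau_i(\lambda)\ge0$ such that
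$$\frac1nD_{f_i}(x,y)\le\tau_i(\lambda)\Big(D_f(x,y)+\frac\lambda2\|x-y\|^2\Big)\qquad\text{for all }x,y\in X,\tag{3}$$
together with a constant $H>0$ such that $N(\lambda):=\sum_i\tau_i(\lambda)\le\sqrt{H/\lambda}$ for all $\lambda>0$.

**Assumption 2.** The function $g$ is $\mu$-strongly convex with $\mu>0$.

We call the smallest numbers satisfying (3) the *exact scores*. For least squares they are the ridge leverage scores (Alaoui and Mahoney, 2015). We record three facts.

- **Assumption 1 holds in the setting of ASVRG.** Convexity gives $D_{f_i}\le nD_f$. So for $L_i$-smooth components we may take $\tau_i(\lambda)=\min\{1,L_i/(n\lambda)\}\le\sqrt{L_i/(n\lambda)}$, and hence $\sqrt H=\sum_i\sqrt{L_i/n}$.
- **Equal scores require knowing only $H$.** The choice $\tau_i(\lambda)=\sqrt{H/\lambda}/n$ is valid exactly when $D_{f_i}(x,y)\le\sqrt{2HD_f(x,y)}\,\|x-y\|$ for all $i,x,y$. The method then samples uniformly.
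- **The average is smooth.** Summing (3) at $\lambda=\hat L:=4H$ gives $D_f(x,y)\le\frac{\hat L}2\|x-y\|^2$. Since $f$ is convex, $\nabla f$ is $\hat L$-Lipschitz on $X$.

## 3. Multilevel Accelerated Proximal SVRG

The method solves proximal subproblems on a ladder of regularization levels. It visits the higher levels more often and draws fewer samples there.

Several ingredients are known. Nested snapshots appear in Zhou et al. (2018). Recursive acceleration across levels is used for linear systems by Spielman and Teng (2014) and Dereziński and Sidford (2025). Acceleration of inexact proximal steps follows Monteiro and Svaiter (2013) and Lin et al. (2015).

### 3.1 Snapshots without Full Gradients

Given a base level $\lambda>0$, set $Q=\max\{16,H/\lambda\}$ and
$$\ln B=20+3\sqrt{\ln Q\ln\ln Q},\qquad J=4+\Big\lceil\frac{\ln Q}{\ln B}\Big\rceil,\qquad\lambda_k=B^k\lambda,$$
$$\nu=(2B)^{-1/2},\qquad T=\lceil18\ln B/\nu\rceil,\qquad b_k=\big\lceil(1+N(\lambda_k))B^{33}\big\rceil.$$
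These choices satisfy
$$B^4Q\le B^J\le B^5Q,\qquad16^{J+1}\le B,\qquad M:=13(T+1)\le400\sqrt B\ln B\le B/2.\tag{4}$$

A *level-$k$ problem* is a function $P=D_f(\cdot,w)+r$. Here $w\in\operatorname{dom}g$ is the snapshot, and $r$ is $\lambda_k$-SC and of the form $g+\frac\sigma2\|\cdot\|^2+\langle c,\cdot\rangle$ with known $\sigma\ge0$ and $c$. Additive constants are ignored.

To move the snapshot from $w$ to $w'$, we must add $\langle z,\cdot\rangle$ to $r$, where $z=\nabla f(w')-\nabla f(w)$. We estimate $z$ by
$$\hat z=\frac1b\sum_{l=1}^b\frac{\nabla f_{i_l}(w')-\nabla f_{i_l}(w)}{np_{i_l}},\qquad p_i=\frac{\tau_i(\Lambda)}{N(\Lambda)},\tag{5}$$
where $\Lambda$ is a regularization level and the indices $i_l$ are drawn independently from $(p_i)$. A component with score zero is affine, contributes nothing to $z$, and is never drawn.

The resulting function is $P+\langle\hat z-z,\cdot\rangle$. It differs from $P$ only by a linear term, so the scores remain valid at every depth of the recursion. This would fail if we replaced $f$ by a subsample.

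**Algorithm 1.** $\mathrm{Step}_k(w,r)$

1. If $k=J$, return $\arg\min r$.
2. Set $x_0=y_0=w$.
3. For $t=0,\dots,T$:
   - Set $w_0=w$. For $j=0,\dots,12$, form $\hat z$ by (5) with $w'=w_j$, $\Lambda=\lambda_{k+1}$ and $b=b_{k+1}$, and set
   $$w_{j+1}=\mathrm{Step}_{k+1}\Big(w_j,\ r+\langle\hat z,\cdot\rangle+\tfrac{\lambda_{k+1}}2\|\cdot-y_t\|^2\Big).$$
   - Set $x_{t+1}=w_{13}$ and $y_{t+1}=x_{t+1}+\frac{1-\nu}{1+\nu}(x_{t+1}-x_t)$.
4. Return $x_{T+1}$.

### 3.2 MASVRG in the Strongly Convex Case

Let $P=f+h$, where $h$ is $\lambda$-SC and has the same form as $r$ above. For $x\in X$, let $\mathrm{PG}(x)=(x',v)$, where
$$x'=\arg\min_u\Big\{\langle\nabla f(x),u\rangle+h(u)+\tfrac{\hat L}2\|u-x\|^2\Big\},\qquad v=\nabla f(x')-\nabla f(x)+\hat L(x-x').$$
Then $v\in\partial P(x')$. Full gradients are computed only in the following routine.

**Algorithm 2.** $\mathrm{Epoch}(h,x)$

1. Compute $(w^0,v^0)=\mathrm{PG}(x)$.
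2. For $j=0,\dots,5J-1$, set $w^{j+1}=\mathrm{Step}_0\big(w^j,\,h+\langle\nabla f(w^j),\cdot\rangle\big)$.
3. Of the two pairs $(w^0,v^0)$ and $\mathrm{PG}(w^{5J})$, return the one whose subgradient has the smaller norm.

If $\mu\ge H/n^2$, MASVRG takes $\lambda=\mu$ and applies $\mathrm{Epoch}(g,\cdot)$ repeatedly. Otherwise it takes $\lambda=H/n^2$ and runs Algorithm 3 below, restarting every $\lceil\sqrt{8\lambda/\mu}\rceil$ epochs.

### 3.3 MASVRG in the Non-Strongly Convex Case

Here each epoch computes an inexact proximal step. The momentum parameter follows the same recursion as in ASVRG.

**Algorithm 3.** Set $z^0=x^0$ and $\omega_1=1$. For $s=1,\dots,S$:

1. $y^s=(1-\omega_s)x^{s-1}+\omega_sz^{s-1}$.
2. $(x^s,e^s)=\mathrm{Epoch}\big(g+\frac\lambda2\|\cdot-y^s\|^2,\ \mathrm{proj}_X(y^s)\big)$.
3. $v^s=e^s-\lambda(x^s-y^s)$ and $z^s=z^{s-1}-v^s/(\lambda\omega_s)$.
4. $\omega_{s+1}=(\sqrt{\omega_s^4+4\omega_s^2}-\omega_s^2)/2$.

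The output is $x^S$.

## 4. Convergence Analysis

Assumption 1 is in force in this section, and all proofs are in the appendices.

The error of (5) can have a large Euclidean norm. The key lemma shows that it is nevertheless small in the directions in which the iterates can move.

**Lemma 1.** *Let $\Lambda,\Delta>0$, let $K\subseteq X$ be compact and convex, and let $w,w'\in K$. Put $\phi=f+\frac\Lambda2\|\cdot\|^2$ and $\kappa=1+\hat L/\Lambda$. Suppose that $D_\phi(u,w)\le\Delta$ and $D_\phi(u,w')\le\Delta$ for all $u\in K$. If $\theta\in(0,\frac13]$, $\zeta\in(0,1)$ and*
$$b\ge(1+N(\Lambda))\,\frac{1+\ln(\kappa/\zeta)}{\theta^2},$$
*then with probability at least $1-2\zeta$,*
$$\max_{u,u'\in K}\langle\hat z-z,u-u'\rangle\le100\,\theta\Delta.$$

For a closed SC function $P$ with minimizer $x_P$, define
$$K_P(\Delta)=\{u:P(u)\le P(x_P)+\Delta\},\qquad W_P(v,\Delta)=\max_{u,u'\in K_P(\Delta)}\langle v,u-u'\rangle.$$
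We call $x$ *$(\Delta,\alpha)$-good for $P$* if some $v\in\partial P(x)$ satisfies $W_P(v,\Delta)\le\alpha\Delta$. This notion is used only in the analysis.

Let $\alpha_k=16^{k-J-1}$ and $\gamma_k=16^{J-k}B^{-3}$. By (4), for $0\le k\le J$,
$$B^{-1}\le\alpha_k\le1/16,\qquad B^{-3}\le\gamma_k\le B^{-2}/16.\tag{6}$$

**Lemma 2.** *If $w$ is $(\Delta,\alpha_k)$-good for the level-$k$ problem $P=D_f(\cdot,w)+r$, then $\mathrm{Step}_k(w,r)$ is $(\Delta,\gamma_k)$-good for $P$ with probability at least $1-2B^{-4J}$.*

**Lemma 3.** *For $x\in X$, Algorithm 2 returns a pair $(x^+,v^+)$ with $v^+\in\partial P(x^+)$ and*
$$\mathbb E\|v^+\|^2\le\frac{\lambda^2}{4Q}\|x-x_P\|^2.$$
*It makes $\mathcal O(n\sqrt{\log Q}+\chi(Q)\sqrt Q)$ oracle calls.*

### 4.1 Analysis for Strongly Convex Objectives

**Theorem 4.** *Under Assumptions 1 and 2, for $0<\varepsilon<C_2$, MASVRG finds $\hat x$ with $\mathbb E[F(\hat x)]-F(x^\star)\le\varepsilon$ using*
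$$\mathcal O\left(\Big(n+\chi(n)\sqrt{H/\mu}\Big)\log\frac{nC_2}{\varepsilon}\right)$$
*oracle calls. The constants in $\mathcal O(\cdot)$ and in $\chi$ are absolute.*

**Remark.** With the scores obtained from the $L_i$ alone, Theorem 4 recovers (2) and the bound of Jin et al. (2022) up to a factor $n^{o(1)}$. Sharper scores can give a polynomially smaller bound. Since all of these bounds can be evaluated in advance, one can always run the method with the smallest.

### 4.2 Analysis for Non-Strongly Convex Objectives

**Theorem 5.** *Under Assumption 1, Algorithm 3 satisfies*
$$\mathbb E[F(x^S)]-F(x^\star)\le\frac{2\lambda C_1^2}{(S+1)^2}.$$
*With $\lambda=\max\{H/n^2,\varepsilon/C_1^2\}$, it reaches expected error $\varepsilon$ using*
$$\mathcal O\big(n\sqrt{\log n}+\chi(n)\,C_1\sqrt{H/\varepsilon}\big)$$
*oracle calls. An upper bound on $C_1$ may be used in its place.*

## 5. Special Cases and Optimality

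### 5.1 Explicit Bounds on $H$

**Corollary 6.** *Suppose that each $f_i$ is convex and $L_i$-smooth, and that $D_{f_i}(x,y)\le\rho_iD_f(x,y)+\frac{\delta_i}2\|x-y\|^2$ on $X$. Then Theorems 4 and 5 hold with*
$$\sqrt H=\frac1n\sum_{i=1}^n\Big(\sqrt{\rho_iL_i}+\sqrt{n\delta_i}\Big).$$

The hypothesis only bounds curvature from above. We give two examples.

- Let $f_i=\sum_jc_{ij}\psi_j$ be reweightings of arbitrary smooth convex losses $\psi_j$, with $0\le c_{ij}\le\frac\rho n\sum_lc_{lj}$. Then we may take $H=\rho L_{\rm avg}$. This extends the dependence found by Jain et al. (2018) for least squares to non-quadratic finite sums. For constant $\rho$ and $L_i=L$, the leading term is $n^{o(1)}\sqrt{L/\mu}$ instead of $\sqrt{nL/\mu}$, although the Hessians may differ by $\Theta(L)$.
- Let the $L$-smooth components form $m$ clusters of equal size, and let each differ from its cluster mean by a $\delta$-smooth function. Then we may take $\sqrt H=\sqrt{mL}+\sqrt{n\delta}$. Sampling is uniform, so the clusters need not be known.

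**Corollary 7.** *Let $f_i(x)=\ell_i(a_i^Tx)$, where $1/\Gamma\le\ell_i''(a_i^Tx)\le1$ for $x\in X$. Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma=\frac1n\sum_ia_ia_i^T$. Then Theorems 4 and 5 hold with $\sqrt H=\frac12\sqrt\Gamma\sum_j\sqrt{\sigma_j}$.*

The sum $\sum_j\sqrt{\sigma_j}$ is at most $\sqrt{d\operatorname{tr}\Sigma}$, the quantity in the regression bound of Agarwal et al. (2020), and it is much smaller when the spectrum decays. The corollary allows any regularizer $g$. It does not count the cost of computing the scores.

### 5.2 A Lower Bound for Every Profile

**Theorem 8.** *Let $\tau_1,\dots,\tau_n$ be the exact score functions of any finite sum with $0<H=\sup_\lambda\lambda N(\lambda)^2<\infty$. Consider all problems (1), in any dimension, that satisfy Assumption 2, have initial gap $C_2$, and satisfy (3) with the scores $2\tau_i$.*

*On this class, every randomized algorithm that queries component values and gradients needs $\Omega(n)$ queries to reach expected error $\varepsilon<C_2/2$. If $H\ge2000n^2\mu$ and $\varepsilon\le10^{-4}C_2\mu/H$, it needs*
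$$\Omega\big(\sqrt{H/\mu}\,\log(C_2/\varepsilon)\big)$$
*queries.*

Theorem 4 applies to this class with $4H$ in place of $H$. Thus the two bounds agree up to $\chi(n)$ in the second regime. When $H<2000n^2\mu$, they agree up to $\chi(n)\log(nC_2/\varepsilon)$.

## 6. Conclusions

We replaced the product $nL$ in the complexity of ASVRG by a constant determined by the leverage scores of the components. We also showed that this constant is optimal for every profile of scores, up to a factor $n^{o(1)}$.

The result is theoretical. The constants in our batch sizes are far too large for practical use, and we report no experiments. Two questions remain open: whether $\chi(n)$ can be made polylogarithmic, and whether the scores can be learned during the run.

## References

- N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.
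- A. El Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NIPS*, 2015.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.
- M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.
- R.-A. Dragomir, M. Even, and H. Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. *ICML*, 2021.
- R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.
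- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
- S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NIPS*, 2008.
- A. Khaled and C. Jin. Faster federated optimization under second-order similarity. *ICLR*, 2023.
- D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. *NeurIPS*, 2023.
- H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- F. Shang, L. Jiao, K. Zhou, J. Cheng, Y. Ren, and Y. Jin. ASVRG: Accelerated proximal SVRG. *ACML*, 2018.
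- C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.
- D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- J. Wang and T. Zhang. Improved optimization of finite sums with minibatch stochastic variance reduced proximal iterations. arXiv:1706.07001, 2017.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016; arXiv:1605.08003.
- L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.
- D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A. Proof of Lemma 1

We use the three-point identity
$$\langle\nabla q(c)-\nabla q(b),a-b\rangle=D_q(a,b)+D_q(b,c)-D_q(a,c).\tag{7}$$
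The following inequality takes the place of cocoercivity.

**Lemma 9.** *Let $q$ be convex and continuously differentiable on $X$, and let $w,c,c'\in X$. For $\theta>0$, put $t_j=(1+\theta)^{-j}$, $c_j=w+t_j(c-w)$ and $c_j'=w+t_j(c'-w)$. Then*
$$|\langle\nabla q(c)-\nabla q(w),c'-c\rangle|\le\sum_{j\ge0}\frac{D_q(c_j',c_j)}{t_j}+\theta\langle\nabla q(c)-\nabla q(w),c-w\rangle.$$

*Proof.* Let $d_j=\nabla q(c_j)-\nabla q(c_{j+1})$, so that $\sum_jd_j=\nabla q(c)-\nabla q(w)$. By (7) and $D_q\ge0$,
$$-t_j\langle d_j,c'-c\rangle\le D_q(c_j',c_j)+D_q(c_j,c_{j+1}),$$
$$t_{j+1}\langle d_j,c'-c\rangle\le D_q(c_{j+1}',c_{j+1})+D_q(c_{j+1},c_j).$$
The last terms of these two lines are nonnegative, and their sum is $\theta t_{j+1}\langle d_j,c-w\rangle$. Divide the first line by $t_j$ and the second by $t_{j+1}$, and sum each over $j$. ∎

**Proof of Lemma 1.** We bound a supremum through a regularized maximum, a standard device (see Kakade et al., 2008). The regularizer here is built from dilations of $f$ about the two snapshots.

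Write $N=N(\Lambda)$, $\bar N=1+N$ and $q_i=f_i/(np_i)$. By (3), $D_{q_i}\le ND_\phi$. Also $\mathbb E_iD_{q_i}=D_f\le D_\phi$.

*The regularizer.* For $u\in K$, let $c(u)=(u+w+w')/3\in K$ and
$$R(u)=\sum_{a\in\{w,w'\}}\ \sum_{j\ge0}t_j^{-1}D_\phi\big(a+t_j(c(u)-a),\,a\big),$$
where the outer sum always has two terms.

By convexity, each summand is at most $D_\phi(c(u),a)\le\Delta$. By smoothness it is also at most $t_j(\hat L+\Lambda)\|c(u)-a\|^2/2\le t_j\kappa\Delta$. Therefore
$$0\le R(u)\le2\Delta\Big(1+\frac{1+\ln\kappa}{\ln(1+\theta)}\Big)\le\frac{6\Delta(1+\ln\kappa)}\theta.\tag{8}$$
The series of gradients converges uniformly on $K$, so $R$ is convex and differentiable.

*One sample.* For convex $q$, define $z_q=\nabla q(w')-\nabla q(w)$ and
$$S_q(u)=D_q(u,w)+D_q(w',w)+D_q(u,w')+D_q(w,w').$$
For $u\in K$ we have $S_{q_i}(u)\le4N\Delta$ and $\mathbb E_iS_{q_i}(u)=S_f(u)\le4\Delta$. By (7), we also have $|\langle z_q,u-w\rangle|\le S_q(u)$.

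Let $c=c(u)$. Since $(u+w')/2=c+(c-w)/2$, convexity and nonnegativity of $D_q(\cdot,w)$ give
$$\langle\nabla q(c)-\nabla q(w),c-w\rangle\le2D_q\big(\tfrac{u+w'}2,w\big)\le D_q(u,w)+D_q(w',w).$$
The same holds with $w$ and $w'$ exchanged.

Now write $z_q=[\nabla q(c)-\nabla q(w)]-[\nabla q(c)-\nabla q(w')]$, and apply Lemma 9 to each bracket with $c'=c(u')$. Note that $u'-u=3(c'-c)$. Doing this for $q=q_i$ and for $q=f$, and using $z_f=z$, we obtain for all $u,u'\in K$
$$|\langle z_{q_i}-z,u'-u\rangle|\le3\bar ND_R(u',u)+3\theta\big(S_{q_i}(u)+S_f(u)\big).\tag{9}$$

*Summing the samples.* Let $\xi_l=z_{q_{i_l}}-z$, and define
$$V_l=\max_{u\in K}\Big\{\Big\langle\sum_{m\le l}\xi_m,\,u-w\Big\rangle-3\bar NR(u)\Big\}.$$
Let $u_l$ be a maximizer that depends only on $i_1,\dots,i_l$. We have $V_0\le0$.

By first-order optimality, the objective defining $V_{l-1}$ is at most $V_{l-1}-3\bar ND_R(u',u_{l-1})$ at every $u'\in K$. Combining this with (9) gives
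$$V_l\le V_{l-1}+Y_l-\mathbb E_lY_l+24\theta\Delta,\qquad Y_l=\langle z_{q_{i_l}},u_{l-1}-w\rangle+3\theta S_{q_{i_l}}(u_{l-1}),$$
where $\mathbb E_l$ averages over $i_l$ only.

Since $|Y_l|\le2S_{q_{i_l}}(u_{l-1})$, we have $|Y_l|\le8N\Delta$ and $\mathbb E_lY_l^2\le64N\Delta^2$. Take $s=\theta/(8\bar N\Delta)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
$$\mathbb E_le^{s(Y_l-\mathbb E_lY_l)}\le e^{64s^2N\Delta^2}.$$
By Markov's inequality, with probability at least $1-\zeta$,
$$V_b\le32\theta b\Delta+8\bar N\Delta\ln(1/\zeta)/\theta.$$
On this event, (8) and the condition on $b$ show that, for every $u\in K$,
$$\langle\hat z-z,u-w\rangle\le\frac{V_b+3\bar NR(u)}b\le50\theta\Delta.$$
Since (9) holds for both signs, the same argument applies to $z-\hat z$. Adding the two bounds proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We first collect some properties of the seminorm $W_P(\cdot,\Delta)$.

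**Property 1.** *Let $P$ be closed and $\sigma$-SC, and let $\Pi=P-P(x_P)$.*

- **(a)** *If $\Delta\le\Delta'$, then $W_P(v,\Delta)\le W_P(v,\Delta')\le(\Delta'/\Delta)W_P(v,\Delta)$. In particular, a $(\Delta,\alpha)$-good point is $(\Delta',\alpha)$-good.*
- **(b)** *$W_P(v,\Delta)\le\|v\|\sqrt{8\Delta/\sigma}$.*
- **(c)** *If $x$ is $(\Delta,\alpha)$-good with $\alpha<1$, then $\Pi(x)\le\alpha\Delta$. If, moreover, $P$ is a level-$k$ problem, then $D_f(u,x)+\frac{\lambda_k}2\|u-x\|^2\le2\Delta$ for all $u\in K_P(\Delta)$.*
- **(d)** *If $P'=P+\langle\xi,\cdot\rangle$ and $W_P(\xi,\Delta)\le\Delta/2$, then $W_P(\cdot,\Delta)$ and $W_{P'}(\cdot,\Delta)$ are within a factor $2$ of each other.*

*Proof.* (a) By convexity, shrinking $K_P(\Delta')$ toward $x_P$ by the factor $\Delta/\Delta'$ maps it into $K_P(\Delta)$.

(b) The set $K_P(\Delta)$ lies in the ball of radius $\sqrt{2\Delta/\sigma}$ around $x_P$.

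(c) By (a), $\Pi(x)\le\langle v,x-x_P\rangle\le\alpha\max\{\Delta,\Pi(x)\}$, which gives the first claim. The expression in the second claim is at most $P(u)-P(x)-\langle v,u-x\rangle\le\Delta+\alpha\Delta$.

(d) By (a), $|\langle\xi,u-x_P\rangle|\le\frac12\max\{\Delta,\Pi(u)\}$. If $u\in K_{P'}(\Delta)$, then $\Pi(u)+\langle\xi,u-x_P\rangle\le\Delta$, so $u\in K_P(2\Delta)$. Conversely, $\min P'\ge P'(x_P)-\Delta/2$, and $P'(u)\le P'(x_P)+3\Delta/2$ on $K_P(\Delta)$. Thus $K_P(\Delta)\subseteq K_{P'}(2\Delta)$. Now apply (a). ∎

Next we state the usual analysis of the accelerated gradient method (Nesterov, 2004), with an error term.

**Lemma 10.** *Let $\psi$ be $\Lambda$-smooth and $\nu^2\Lambda$-SC, with $0<\nu\le1$ and minimizer $x^\circ$. Suppose that*
$$x_{t+1}=y_t-\frac{\nabla\psi(y_t)+\eta_t}\Lambda,\qquad y_{t+1}=x_{t+1}+\frac{1-\nu}{1+\nu}(x_{t+1}-x_t).$$
*Define $z_t$ by $(1+\nu)y_t=x_t+\nu z_t$, and let $\Phi_t=\psi(x_t)-\psi(x^\circ)+\frac{\nu^2\Lambda}2\|z_t-x^\circ\|^2$. Then*
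$$\Phi_{t+1}\le(1-\nu/2)\Phi_t+\frac{2\|\eta_t\|^2}{\nu\Lambda}.$$

*Proof.* Let $p=\nabla\psi(y_t)$, $\bar z=(1-\nu)z_t+\nu y_t$ and $z'=\bar z-p/(\nu\Lambda)$. Substitution shows that $z_{t+1}=z'-\eta_t/(\nu\Lambda)$. Put
$$A=\psi(y_t)-\psi(x^\circ)-\frac{\|p\|^2}{2\Lambda}\ge0,\qquad A'=\frac{\nu^2\Lambda}2\|z'-x^\circ\|^2.$$
Since $\nu(\bar z-x^\circ)=(1-\nu)(y_t-x_t)+\nu(y_t-x^\circ)$, we have
$$A+A'=\psi(y_t)-\psi(x^\circ)+(1-\nu)\langle p,x_t-y_t\rangle+\nu\langle p,x^\circ-y_t\rangle+\frac{\nu^2\Lambda}2\|\bar z-x^\circ\|^2.$$
Bound the first inner product by convexity of $\psi$, the second by strong convexity, and the last term by convexity of the squared norm. This gives $A+A'\le(1-\nu)\Phi_t$.

Smoothness gives $\psi(x_{t+1})-\psi(x^\circ)\le A+\|\eta_t\|^2/(2\Lambda)$. Hence
$$\Phi_{t+1}\le A+A'-\nu\langle\eta_t,z'-x^\circ\rangle+\frac{\|\eta_t\|^2}\Lambda\le\Big(1+\frac\nu2\Big)(A+A')+\frac{2\|\eta_t\|^2}{\nu\Lambda},$$
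and the claim follows. ∎

**Proof of Lemma 2.** Let $\zeta=B^{-5J}$. Let $E_k$ be the number of estimates (5) formed during a call of $\mathrm{Step}_k$, including its recursive calls. Then $E_J=0$ and $E_k=M(1+E_{k+1})$, so $E_k\le B^J$ by (4). We prove by downward induction on $k$ that the failure probability is at most $2\zeta E_k$.

*The case $k=J$.* By Property 1(c), $\|w-x_P\|^2\le\Delta/\lambda_J$. Let $w^+=\arg\min r$. Since $\nabla f(w)-\nabla f(x_P)\in\partial r(x_P)$, strong convexity gives
$$\|w^+-x_P\|\le(\hat L/\lambda_J)\|w-x_P\|\le\|w-x_P\|.$$
So the subgradient $\nabla f(w^+)-\nabla f(w)\in\partial P(w^+)$ has norm at most $2\hat L\sqrt{\Delta/\lambda_J}$. By Property 1(b), its $W_P(\cdot,\Delta)$-value is at most $6\hat L\Delta/\lambda_J\le24QB^{-J}\Delta\le\gamma_J\Delta$.

*The case $k<J$.* Write $\sigma=\lambda_k$, $\Lambda=B\sigma$, $\alpha=\alpha_k$ and $\gamma=\gamma_{k+1}$. Let $P_y=P+\frac\Lambda2\|\cdot-y\|^2$, which is a level-$(k+1)$ problem, and let $\Delta_j=B^{4-j}\Delta$.

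**Step 1: the inner loop.** Suppose that $y=y_t$ satisfies $\|y-x_P\|^2\le4\Delta/\sigma$. We show that $x_{t+1}$ is $(\Delta_{12},3\gamma)$-good for $P_y$, unless one of the $13$ estimates or recursive calls fails.

Let $v$ certify that $w$ is good for $P$. Since $\min P_y\le P(x_P)+2B\Delta$, we have $K_{P_y}(\Delta_0)\subseteq K_P(2\Delta_0)$. Hence $W_{P_y}(v,\Delta_0)\le2\alpha\Delta_0$ by Property 1(a).

By Property 1(c), $\|w-y\|^2\le9\Delta/\sigma$. So Property 1(b) gives
$$W_{P_y}(\Lambda(w-y),\Delta_0)\le\sqrt{72B\Delta\Delta_0}\le\Delta_0/B\le\alpha\Delta_0.$$
Thus $w_0=w$ is $(\Delta_0,3\alpha)$-good for $P_y$.

Now let $j\le12$, and suppose that $w_j$ is $(\Delta_j,3\alpha)$-good for $P_y$ with certificate $v_j$. By Property 1(a) and (c), the points $w$ and $w_j$ satisfy the hypotheses of Lemma 1 with $K=K_{P_y}(\Delta_0)$ and with $2\Delta_0$ in place of $\Delta$. Both points and this set are determined before the samples are drawn.

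Take $\theta=B^{-16}$. The batch size $b_{k+1}$ is large enough, because $\kappa\le1+4Q\le B^J$ and $1+6J\ln B\le B$. So, with conditional probability at least $1-2\zeta$, the error $\xi=\hat z-z$ satisfies
$$W_{P_y}(\xi,\Delta_j)\le200B^{-16}\Delta_0\le B^{-11}\Delta\le\gamma\Delta_j.$$

The recursive call receives the problem $P'=P_y+\langle\xi,\cdot\rangle$ with snapshot $w_j$. We have $v_j+\xi\in\partial P'(w_j)$, and Property 1(d) gives
$$W_{P'}(v_j+\xi,\Delta_j)\le2(3\alpha+\gamma)\Delta_j\le\alpha_{k+1}\Delta_j.$$
By the induction hypothesis, except with conditional probability $2\zeta E_{k+1}$, there is $v'\in\partial P'(w_{j+1})$ with $W_{P'}(v',\Delta_j)\le\gamma\Delta_j$. Then $v'-\xi\in\partial P_y(w_{j+1})$, and Property 1(d) gives
$$W_{P_y}(v'-\xi,\Delta_j)\le3\gamma\Delta_j.$$
So $w_{j+1}$ is $(\Delta_j,3\gamma)$-good for $P_y$. Since $\gamma\le\alpha/B$ by (6), it is also $(\Delta_{j+1},3\alpha)$-good. The case $j=12$ proves the claim.

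Let $\hat x_t$ minimize $P_{y_t}$. Since $3\gamma\Delta_{12}\le B^{-10}\Delta$, Property 1(c) yields
$$\|x_{t+1}-\hat x_t\|^2\le2B^{-10}\Delta/\Lambda.\tag{10}$$

**Step 2: the momentum loop.** The Moreau envelope $\psi(y)=\min P_y$ is $\Lambda$-smooth. It is SC with modulus $\sigma\Lambda/(\sigma+\Lambda)\ge\sigma/2=\nu^2\Lambda$. Its minimizer is $x_P$, its minimum is $P(x_P)$, and $\nabla\psi(y_t)=\Lambda(y_t-\hat x_t)$.

Lemma 10 therefore applies with $\eta_t=\Lambda(\hat x_t-x_{t+1})$. Moreover,
$$\Phi_0\le2(P(w)-P(x_P))\le\Delta/8,\qquad\|y_t-x_P\|^2\le4\Phi_t/\sigma,$$
where the second bound holds because $y_t$ is a convex combination of $x_t$ and $z_t$.

Suppose that no failure occurs. Induction on $t$, using (10), gives
$$\Phi_t\le(1-\nu/2)^t\Delta/8+16B^{-9}\Delta\le\Delta.$$
In particular, the hypothesis of Step 1 holds at every $t$. By the choice of $T$, the point $y=y_T$ satisfies
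$$\|y-x_P\|^2\le68B^{-9}\Delta/\sigma.\tag{11}$$

**Step 3: the output.** Let $y=y_T$ and $w^+=x_{T+1}$. Let $v'\in\partial P_y(w^+)$ be the certificate from Step 1. Then $v'-\Lambda(w^+-y)\in\partial P(w^+)$, and we bound its two parts separately.

For $u\in K_P(\Delta)$, put $\bar u=x_P+(u-x_P)/B$. Using $\min P_y\ge P(x_P)$ and (11), we get
$$P_y(\bar u)-\min P_y\le\frac\Delta B+\Lambda\|\bar u-x_P\|^2+\Lambda\|y-x_P\|^2\le\frac{4\Delta}B.$$
Since $\Delta_{12}\le4\Delta/B$, Property 1(a) gives
$$W_P(v',\Delta)\le B\,W_{P_y}(v',4\Delta/B)\le12\gamma\Delta.$$

Next, $\|\hat x_T-y\|=\|\nabla\psi(y)\|/\Lambda\le\|y-x_P\|$. Together with (10) and (11), this gives $\|w^+-y\|\le10B^{-9/2}\sqrt{\Delta/\sigma}$. By Property 1(b),
$$W_P(\Lambda(w^+-y),\Delta)\le29B^{-7/2}\Delta\le2\gamma\Delta.$$

Thus $w^+$ is $(\Delta,14\gamma)$-good for $P$, and $14\gamma\le\gamma_k$. A union bound over the first failure gives a total failure probability of at most $2\zeta M(1+E_{k+1})=2\zeta E_k$. ∎

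## Appendix C. Proofs of Lemma 3 and Theorems 4 and 5

### C1. Proof of Lemma 3

The map $x\mapsto x'$ in $\mathrm{PG}$ fixes $x_P$ and is $2$-Lipschitz on $X$. Its subgradient therefore satisfies
$$\|v\|\le2\hat L\|x-x'\|\le6\hat L\|x-x_P\|\le24Q\lambda\|x-x_P\|.\tag{12}$$

Let $G=\|v^0\|$. If $G=0$, the bound on $\mathbb E\|v^+\|^2$ is trivial. Otherwise let $\Delta=8B^2G^2/\lambda$. By Property 1(b), $w^0$ is $(\Delta,\alpha_0)$-good for $P$.

Since $\gamma_0\le\alpha_0/B$, Lemma 2 shows that $w^j$ is $(B^{-j}\Delta,\alpha_0)$-good for all $j\le5J$, except with probability $10JB^{-4J}\le B^{-15}Q^{-4}$. When this holds, Property 1(c), (12) and (4) bound the squared norm of the last subgradient by
$$(24Q)^2\cdot16B^{2-5J}G^2\le B^{-17}Q^{-3}G^2.$$
In every case, the returned subgradient has norm at most $G$. Hence $\mathbb E\|v^+\|^2\le B^{-14}Q^{-3}G^2$, and (12) gives the stated bound.

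It remains to count oracle calls. The full gradients cost $\mathcal O(nJ)=\mathcal O(n\sqrt{\log Q})$. For each $1\le k\le J$, a call of $\mathrm{Step}_0$ forms $M^k$ estimates with batch size $b_k$. Since $N(\lambda_k)\le\sqrt Q\,B^{-k/2}$, its cost is at most
$$\sum_{k=1}^J2M^kb_k\le4B^{33}\sum_{k=1}^J(400\ln B)^k\big(B^{k/2}+\sqrt Q\big)\le8JB^{36}(400\ln B)^J\sqrt Q.$$
Both $\ln B$ and $J\ln(400\ln B)$ are $\mathcal O(\sqrt{\ln Q\ln\ln Q})$. So the $5J$ calls together cost $\chi(Q)\sqrt Q$. ∎

### C2. Proof of Theorem 5

We follow the potential argument of Monteiro and Svaiter (2013). Put $A_0=0$, $A_s=1/(\lambda\omega_s^2)$ and $a_s=1/(\lambda\omega_s)$. Then $A_s=A_{s-1}+a_s$, $a_s^2=A_s/\lambda$ and $\omega_s\le2/(s+1)$. Define
$$\Psi_s=A_s(F(x^s)-F(x^\star))+\tfrac12\|z^s-x^\star\|^2.$$
Since $v^s\in\partial F(x^s)$, the subgradient inequalities at $x^{s-1}$ and $x^\star$ give
$$\Psi_s-\Psi_{s-1}\le A_s\langle v^s,x^s-y^s\rangle+\frac{a_s^2}2\|v^s\|^2=\frac{A_s}{2\lambda}\big(\|e^s\|^2-\lambda^2\|x^s-y^s\|^2\big).$$

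Let $\hat x$ minimize $F+\frac\lambda2\|\cdot-y^s\|^2$. Strong convexity gives $\lambda\|x^s-\hat x\|\le\|e^s\|$. So the last bracket is at most $2\|e^s\|^2-\frac{\lambda^2}2\|\hat x-y^s\|^2$.

Projection onto $X$ does not increase the distance to $\hat x$. By Lemma 3, the bracket therefore has nonpositive conditional expectation. Hence $\mathbb E\Psi_S\le C_1^2/2$, which is the first claim.

For the complexity, take $S=\lceil C_1\sqrt{2\lambda/\varepsilon}\rceil$, and note that $Q\le n^2$. If $\lambda=\varepsilon/C_1^2$, then $S=2$ and Lemma 3 gives the bound. Otherwise $S=\mathcal O(C_1\sqrt{H/\varepsilon}/n)$, and each epoch costs $n\chi(n)$. ∎

### C3. Proof of Theorem 4

Suppose first that $\mu\ge H/n^2$, so that $\lambda=\mu$ and $Q\le n^2$. We have
$$\mu\|x^+-x^\star\|\le\|v^+\|,\qquad F(x^+)-F(x^\star)\le\frac{\|v^+\|^2}{2\mu}.$$
By Lemma 3, the expected gap after $S\ge1$ epochs is at most $(4Q)^{-S}\mu C_1^2/2\le(4Q)^{-S}C_2$. Taking $S=\lceil\log(C_2/\varepsilon)/\log(4Q)\rceil$ costs
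$$\mathcal O\big((n+\chi(Q)\sqrt Q)\log(QC_2/\varepsilon)\big).$$
Either $Q=H/\mu$ or $Q=16$, so the claimed bound follows.

Suppose next that $\mu<\lambda=H/n^2$. By Theorem 5 and strong convexity, each run of $\lceil\sqrt{8\lambda/\mu}\rceil$ epochs halves the expected gap. Such a run costs $\mathcal O(\sqrt{\lambda/\mu})\cdot n\chi(n)=\mathcal O(\chi(n)\sqrt{H/\mu})$, and $\lceil\log_2(C_2/\varepsilon)\rceil$ runs suffice. ∎

## Appendix D. Proofs of Corollaries 6 and 7

**Corollary 6.** Each of $1$, $L_i/(n\lambda)$ and $(\rho_i+\delta_i/\lambda)/n$ is a valid score. Their minimum is at most
$$\min\Big\{\frac{\rho_i}n,\frac{L_i}{n\lambda}\Big\}+\min\Big\{1,\frac{\delta_i}{n\lambda}\Big\}\le\frac{\sqrt{\rho_iL_i}+\sqrt{n\delta_i}}{n\sqrt\lambda}.$$
Summing over $i$ proves the claim. ∎

**Corollary 7.** Let $A=\Sigma/\Gamma+\lambda I$ and $u=x-y$. By the Cauchy–Schwarz inequality,
$$D_{f_i}(x,y)\le\tfrac12(a_i^Tu)^2\le(a_i^TA^{-1}a_i)\,\tfrac12u^TAu\le(a_i^TA^{-1}a_i)\Big(D_f(x,y)+\tfrac\lambda2\|u\|^2\Big).$$
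With $\tau_i(\lambda)=a_i^TA^{-1}a_i/n$, we get
$$N(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j/\Gamma+\lambda}\le\frac12\sum_j\sqrt{\Gamma\sigma_j/\lambda},$$
as required. ∎

## Appendix E. Proof of Theorem 8

For the bound $\Omega(n)$, take $g=\frac\mu2\|\cdot\|^2$ and $x^0=0$. Let one uniformly random component equal $\pm n\langle c,x\rangle$, with a random sign and $\|c\|^2=2\mu C_2$, and let the others vanish. All exact scores are zero. With at most $n/2$ queries, the nonzero component is missed with probability at least $1/2$. On that event, the expected gap is at least $C_2$.

For the second bound we use the following result.

> **Woodworth and Srebro (2016, Theorem 8).** Let $m'\ge2$, $\beta/\mu>161m'$ and $C_2>60\varepsilon\sqrt{\beta/(\mu m')}$. For every randomized algorithm there are a convex domain $X$, a starting point, and $m'$ functions on $X$, each $\beta$-smooth and $\mu$-SC, with the following property. Their average has initial gap $C_2$, and reaching expected error below $\varepsilon$ requires $\Omega\big(m'+\sqrt{m'\beta/\mu}\,\log(\frac{C_2}\varepsilon\sqrt{m'\mu/\beta})\big)$ queries.

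*Choosing a scale.* By their definition, exact scores are at most $1$, each $\tau_i(\lambda)$ is nonincreasing, and each $\lambda\tau_i(\lambda)$ is nondecreasing. So $N$ is continuous.

Since $H>0$, the function $f$ is not affine, and summing (3) shows that $N(0+)\ge1$. Since $H<\infty$, we have $N(\lambda)\to0$ as $\lambda\to\infty$. Choose $\bar\lambda$ with $N(\bar\lambda)=1/2$.

Summing (3) at $\bar\lambda$ gives $D_f\le\frac{\bar\lambda}2\|x-y\|^2$. Substituting this back into (3) gives $N(\lambda)\le\bar\lambda/\lambda$. Hence $\lambda N(\lambda)^2\le4\bar\lambda N(\bar\lambda)^2$ for all $\lambda\ge\bar\lambda$.

We can therefore choose $\lambda_*\le\bar\lambda$ with $\lambda_*N(\lambda_*)^2\ge H/5$. Since $1/2\le N(\lambda_*)\le n$ and $H\ge2000n^2\mu$, we have $400\mu\le\lambda_*\le4H$.

*Grouping the components.* Let $s_i=\min\{1,2\tau_i(\lambda_*)\}$, so that $\sum_is_i\ge\max\{1,N(\lambda_*)\}$. Greedily form disjoint groups of indices with sums $S_1,\dots,S_m\in[1,2)$, until the remaining $s_i$ sum to less than $1$. Then $m\ge1$ and $m\ge N(\lambda_*)/3$.

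Take the hard functions $\varphi_1,\dots,\varphi_{2m}$ of the quoted theorem, with $m'=2m$ and $\beta=m\lambda_*$. Its hypotheses follow from $400\mu\le\lambda_*\le4H$ and $\varepsilon\le10^{-4}C_2\mu/H$. Define
$$\psi_k=\tfrac12(\varphi_{2k-1}+\varphi_{2k})-\tfrac\mu2\|\cdot\|^2,\qquad f_i=\frac{ns_i}{mS_k}\,\psi_k\quad\text{for }i\text{ in group }k.$$
Set the remaining $f_i$ to zero, and let $g$ be $\frac\mu2\|\cdot\|^2$ plus the indicator of $X$. Then $F$ is the average of the $\varphi_l$, and each query to an $f_i$ can be simulated by two queries to the $\varphi_l$.

*Checking the scores.* Each $\psi_k$ is convex and $m\lambda_*$-smooth, and $f=\frac1m\sum_k\psi_k$. So for every $\lambda>0$,
$$\frac1nD_{f_i}\le s_i\min\Big\{D_f,\frac{\lambda_*}2\|x-y\|^2\Big\}\le s_i\min\Big\{1,\frac{\lambda_*}\lambda\Big\}\Big(D_f+\frac\lambda2\|x-y\|^2\Big).$$
The two monotonicity properties give $s_i\min\{1,\lambda_*/\lambda\}\le2\tau_i(\lambda)$. Thus the problem belongs to the class.

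The quoted theorem now forces
$$\Omega\Big(m\sqrt{\lambda_*/\mu}\,\log\Big(\frac{C_2}\varepsilon\sqrt{2\mu/\lambda_*}\Big)\Big)=\Omega\big(\sqrt{H/\mu}\,\log(C_2/\varepsilon)\big)$$
queries. ∎
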